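\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\In}{\mathrm{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Almost Every Regular Overlay Attains the Fibonacci Delay Bound of Chunk-based Streaming up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much delay does a chunk-based peer-to-peer streaming system lose if it cannot choose its overlay topology? When $n$ identical nodes upload to $k$ neighbors each, the delay is known to be at least $\log_{\phi_k} n-O(1)$ chunk transmission times, where $\phi_k$ is the $k$-step Fibonacci constant. This bound has been attained on overlays designed for the purpose. We prove that, for every fixed $k\ge2$, a uniformly random $k$-regular directed overlay attains it up to an additive constant with high probability. The guarantee covers every chunk and every peer, even when the upload bandwidth equals the streaming rate. Earlier guarantees for random overlays of constant degree gave up part of the rate or part of the peers, and determined the delay only up to a constant factor. We assume a static network in which upload bandwidth is the only bottleneck. The schedule is periodic, and a centralized randomized algorithm computes it in polynomial time.
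\end{abstract}

\section{Introduction}
\label{s:intro}

Peer-to-Peer (P2P) live streaming systems follow one of two designs. Structured systems place their peers in distribution trees and create the overlay links that the trees require. Unstructured systems give each peer a few random neighbors and deliver the stream over the resulting mesh. A mesh is easier to set up, but its links have no relation to the needs of the stream.

In a \emph{chunk-based} system, a peer must receive a whole chunk before relaying it. Bianchi, Blefari Melazzi, Bracciale, Lo Piccolo and Salsano \cite{bianchi} showed that the number of peers such a system can serve within a given delay is bounded by sums of $k$-step Fibonacci numbers, where $k$ is the number of neighbors. They attain the bound by intertwining unbalanced trees, with full control of the topology \cite{bianchi,streamline}. They also report that a heuristic without pre-established paths comes close to it.

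This leaves some basic questions. Does the Fibonacci law describe the best delay of a typical overlay, or only that of a few special ones? Can a typical overlay serve its worst-placed peer as fast? And must it pay for this with spare bandwidth?

We answer these questions for static homogeneous networks and fixed $k\ge2$. Almost every $k$-regular directed overlay can deliver the whole stream to all peers, with no spare bandwidth, within a constant number of chunk transmission times of the bound. Thus the freedom to design the overlay and to slow down the stream can save, in total, only a number of transmission times that is independent of the network size.

The closest earlier results are due to Kim and Srikant. They obtain $O(\log n)$ delay on random overlays, either for all peers below the full rate \cite{ks1}, or at the full rate for all but a vanishing fraction of the peers \cite{ks2}. We remove both losses and determine the delay up to an additive constant. Their algorithms are distributed, whereas our schedule is computed centrally.

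Section \ref{s:moti} gives the model and explains the difficulty. Section \ref{s:bound} states the result, which is proved in Sections \ref{s:grow} and \ref{s:finish}. Section \ref{s:perf} evaluates it, Section \ref{s:related} discusses related work, and Section \ref{s:concl} concludes.

\section{Motivation}
\label{s:moti}

\subsection{Delay on a designed overlay}

We use the model of \cite{bianchi}. The overlay is a digraph on $n$ vertices, one of which is the source $\sigma$. A \emph{slot} is the time needed to upload one chunk at full bandwidth. In each slot, a vertex may send one chunk that it already holds along one of its out-arcs. Download bandwidth is unrestricted, and propagation delays are neglected. Chunk $c=0,1,\dots$ appears at the source at time $cU$, where the integer $U\ge1$ is the ratio of upload bandwidth to streaming rate. The \emph{absolute network delay} $D$ is the supremum, over all chunks and peers, of the time from generation to reception.

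Let $\phi=\phi_k>1$ be defined by
\begin{equation}
\phi^{-1}+\phi^{-2}+\dots+\phi^{-k}=1. \label{e:phi}
\end{equation}
Let $S_k(t)$ be the sum of the first $t$ nonzero $k$-step Fibonacci numbers. Theorem 1 of \cite{bianchi} states that, with at most $k$ out-neighbors per vertex, at most $\sum_{j=1}^U S_k(t-j+1)=O(\phi^t)$ peers can receive the stream within delay $t$. Hence every such overlay and every schedule satisfy
\begin{equation}
D\ge\log_\phi n-O(1). \label{e:lower}
\end{equation}

\subsection{Delay on an unstructured overlay}

Suppose now that we are given a $k$-regular digraph, in which all in-degrees and out-degrees equal $k$, and that $U=1$. It is natural to split the stream into $k$ \emph{colors} and to give each color a spanning tree. Three difficulties arise.

First, there is no slack. The trees must use every arc except the $k$ arcs entering $\sigma$. An arc used to speed up one color is taken from another.

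Second, each tree must grow at the Fibonacci rate until it contains a constant fraction of the peers. Only a constant factor may be lost over all $\Theta(\log n)$ levels together.

Third, these partial trees must then pass within a constant distance of \emph{every} peer. A random set of constant density does not have this property, since it misses some neighborhoods of radius $\Theta(\log\log n)$.

We exploit the imbalance of Fibonacci trees. A typical root-to-leaf path has many hops, so the randomness in the serving orders is enough to spread the leaves evenly. We enforce this evenness at smaller and smaller scales. We then prune the trees so that they all have the same leaves, which allows us to color every remaining arc without creating long paths.

\section{The bound on unstructured overlays}
\label{s:bound}

Throughout, $k\ge2$ is fixed, and constants depend only on $k$ unless stated otherwise. ``With high probability'' (whp) means with probability tending to one as $n\to\infty$. A digraph is \emph{simple} if it has no loops or parallel arcs.

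\begin{theorem}
\label{th:main}
There is a constant $C=C(k)$ with the following property. Let $G$ be a uniformly random simple $k$-regular digraph on $n$ vertices, with a fixed source $\sigma$. Whp, for every integer $U\ge1$, $G$ has a schedule with
\[ D\le\log_{\phi_k} n+C. \]
For $U=1$ the schedule has period $k$ and uses $k$ arc-disjoint spanning out-trees rooted at $\sigma$. A centralized randomized polynomial-time algorithm finds it whp.
\end{theorem}

By (\ref{e:lower}), this is optimal up to the value of $C$. It suffices to treat $U=1$, since for larger $U$ we can send chunk $c$ in the place of chunk $cU$.

\subsection{Backbones}

Paths, cycles and distances ignore orientation unless called directed. In particular, two opposite arcs form a cycle.

Let $F\subseteq G$ be an out-tree rooted at $\sigma$ that contains all out-arcs of $\sigma$. Let $F_i$ be its subtree at the $i$-th child of $\sigma$; this subtree has color $i$. We call $F$ an \emph{$(r,g)$-backbone} if the following hold.
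\begin{itemize}
\item[B1] Its vertices have integer times $\tau\le\log_\phi n$, with $\tau=1$ at the children of $\sigma$. For $u\ne\sigma$, the differences $\tau(v)-\tau(u)$ over the children $v$ of $u$ are distinct elements of $\{1,\dots,k\}$.
\item[B2] No path of at most 10 arcs, none of them in $F$, joins two distinct vertices of $F$.
\item[B3] The cycles of $G$ of length at most $g$ are pairwise at distance greater than $g$. Each contains an arc whose ends are at distance greater than 10 from $F$.
\item[B4] For each $i$ and each $v\notin F$, some directed path of at most $r$ arcs from $F_i$ to $v$ meets $F$ only in its first vertex.
\end{itemize}

\begin{proposition}
\label{p:backbone}
There is a constant $r$ such that, for every fixed $g$, whp $G$ has an $(r,g)$-backbone.
\end{proposition}

Section \ref{s:grow} proves this proposition. Section \ref{s:finish} shows that any backbone with $g$ large enough yields the schedule.

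\subsection{Tools}

We use the local lemma in the following form \cite{el,mt}. Consider finitely many bad events determined by independent variables. Suppose that, for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then some outcome avoids all bad events. The Moser--Tardos algorithm finds one with an expected number of resamplings at most the number of events.

We also use Bernstein's inequality. If $X$ is a sum of independent terms in $[0,\beta]$, $\E X\le A$ and $0<\eta\le A$, then
\begin{equation}
\Pr(|X-\E X|>\eta)\le2\exp\bigl(-\eta^2/(3A\beta)\bigr). \label{e:bern}
\end{equation}

Suppose that $F$ satisfies B2 and B3 with $g\ge20$. In each cycle of length at most $g$, choose one arc as in B3 and call it a \emph{cut arc}. Let $G^\circ$ be $G$ without the cut arcs; its girth exceeds $g$. Put $\Gamma=G^\circ-V(F)$. A vertex is \emph{out-free} if it and all its out-arcs belong to $\Gamma$. Define \emph{in-free} symmetrically.

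\begin{lemma}
\label{l:branch}
(a) If $u$ is not out-free, $u\to w$ is an arc outside $F$, and $w\notin F$, then $w$ is out-free.
(b) Each vertex of $\Gamma$ starts at least $2^a$ directed walks of $2a$ arcs in $\Gamma$.
Both statements also hold with directions reversed.
\end{lemma}

\begin{IEEEproof}
An out-arc of a vertex of $\Gamma$ is missing from $\Gamma$ only if it is cut or enters $F$. Suppose that (a) fails, or that a vertex of $\Gamma$ has two missing out-arcs. Then we find two cut arcs within distance one, a cut arc within distance two of $F$, or a path or cycle of at most three arcs outside $F$ that starts and ends in $F$. Each contradicts B2 or B3.

So a vertex of $\Gamma$ either has $k$ out-neighbors in $\Gamma$, each with at least $k-1$ out-arcs in $\Gamma$, or has $k-1$ out-free out-neighbors in $\Gamma$. Either way it starts at least $k(k-1)\ge2$ walks of length two. This gives (b). The reversed statements have the same proof.
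\end{IEEEproof}

\section{Attaining the bound: growing a backbone}
\label{s:grow}

We use the configuration model: each vertex has $k$ numbered out-half-arcs and $k$ in-half-arcs, and these are matched uniformly at random. The result is simple with probability bounded away from zero, and is then uniform \cite{wormald}. So it suffices to prove whp statements in this model. Put
\begin{gather*}
g_0=\lfloor\tfrac14\log_{2k}n\rfloor,\qquad s_0=\lfloor g_0/100\rfloor,\\
t_*=\lfloor\log_\phi n\rfloor,\qquad t_0=t_*-s_0.
\end{gather*}

In a configuration on $(1-o(1))n$ vertices, whp the cycles of length at most $g_0$ are pairwise at distance greater than $g_0$. Indeed, a violation gives a connected subgraph with at most $3g_0$ vertices and more arcs than vertices. The expected number of minimal such subgraphs is $O(g_0^3(2k)^{3g_0}/n)=o(1)$.

\subsection{From the source to independent seeds}

We reserve the word \emph{node} for abstract trees. Define such a tree $\cT$ as follows. Its root has time 0 and has $k$ children of time 1, one per color. Any other node of time $t$ has a $j$-th child of time $t+j$ for each $j\le k$ with $t+j\le t_0-11$. Each node of time $t_0-11$ is continued by a \emph{tail} of ten nodes with consecutive times. The last node of a tail is a \emph{port}. There are $O(\phi^t)$ nodes of time at most $t$, and $\Theta(n\phi^{-s_0})$ ports of each color.

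Place the root at $\sigma$ and process the nodes in order of time. For a $j$-th child, reveal the partner of the $j$-th out-half-arc of its parent. If this partner belongs to a new vertex, place the child there. Otherwise drop the child and its descendants. Let $\cT'\subseteq G$ be the resulting tree. The first out-half-arc of a placed port is its \emph{outlet}.

To count small subgraphs, name the vertices of $\cT'$ by their nodes, and other vertices by their labels. For fixed $a$, any $a$ specified pairs of half-arcs all form arcs outside $\cT'$ with probability $O(n^{-a})$. This is because such a pair is matched either during the embedding, with both ends already placed, or in the uniform matching of the $kn-o(n)$ remaining out-half-arcs. Each match has conditional probability $O(1/n)$.

Consider a connected subgraph of bounded size with $a$ arcs outside $\cT'$. Deleting these arcs leaves $a+1$ \emph{pieces} if the subgraph is a tree, and at most $a$ otherwise. A piece can be named in $O(n)$ ways. This drops to $O(n\phi^{-s_0})$ if it meets $\cT'$, to $O(\phi^t)$ if it contains a node of time at most $t$, and to $O(1)$ if it contains a specified node. Choose a constant $K_0$ with $n\phi^{-K_0s_0}\to0$. Taking expectations gives the following, for every fixed $d$.
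\begin{itemize}
\item[E1] Whp no cycle of length at most $d$ is within distance $d$ of $\cT'$.
\item[E2] Whp no subtree of $G$ with at most $d$ vertices has $K_0$ pieces meeting $\cT'$.
\item[E3] The probability that a given node is joined to a node of time at most $t$, possibly itself, by a path or cycle of at most 11 arcs not contained in $\cT'$ is $O(\phi^t/n)$.
\end{itemize}

Call a path starting in $\cT'$ \emph{shielded} if it first runs inside $\cT'$ to a port, possibly in zero steps, and then takes the outlet. Reveal all unshielded paths of at most 10 arcs starting in $\cT'$. Let $W\supseteq V(\cT')$ be the set of their vertices, so that $|W|=O(n\phi^{-s_0})$. Then reveal all arcs with both ends in $W$.

A node is \emph{spoiled} if it was dropped, or if one of these unshielded paths, not contained in $\cT'$, leads from it to a node of the same or earlier time. A port is \emph{good} if neither it nor any ancestor is spoiled and its outlet is still unrevealed.

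A node of time $t$ is dropped at its own step with probability $O(\phi^t/n)$. If an outlet has been revealed, its port is joined to $\cT'$ as in E3. Summing over the ancestors, a given port fails to be good with probability $O(\phi^{-s_0})$. Thus whp at least half the ports of each color are good. Condition on such an outcome.

The set $W$ has equally many unrevealed in-half-arcs and out-half-arcs. Pair them in any fixed way. If a pair is matched to the arcs $u\to W$ and $W\to v$, replace these by one arc $u\to v$, and \emph{mark} it with the pair. This operation is a bijection. It produces a uniform configuration $G_0$ on $V(G)\setminus W$, whose marks are placed by an independent uniform injection. A mark is a \emph{seed of color $i$} if it contains the outlet of a good port of color $i$.

Fix a $G_0$ whose short cycles are far apart, as above. Without looking at the marks, delete one arc from each cycle of length at most $g_0$. Call these arcs \emph{gaps}, ignore any marks on them, and let $G^*$ be the remaining digraph. Its girth exceeds $100s_0$.

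We may treat the arcs of $G_0$ as independently unmarked, seeds of a given color, or other marks, with probabilities equal to the actual frequencies. The actual counts are a mode of this multinomial law, so they have probability at least $(kn+1)^{-k-1}$. Any event of probability $O(n^{-k-2})$ in the independent model therefore has probability $o(1)$ in the actual one.

\subsection{Spreading the trees evenly}

In this subsection distances are measured in $G^*$. Let $\In_h(v)$ be the set of vertices with a directed path of $h$ arcs to $v$, and put
\[ (Pf)(v)=\frac1k\sum_{u\to v\text{ in }G^*}f(u). \]
Then $P^hf(v)=k^{-h}\sum_{u\in\In_h(v)}f(u)$ for $h\le s_0$.

By (\ref{e:phi}), the numbers $\phi^{-j}$ form a distribution on $\{1,\dots,k\}$. Let $\mu$ be its mean. It is not uniform, so its entropy $\mu\ln\phi$ is less than $\ln k$. We can therefore fix $\theta$ with
\begin{equation}
\ln\phi/\ln k<\theta<1/\mu. \label{e:theta}
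\end{equation}
Let $s_*$ be a large constant. Put $s_m=\lceil s_{m-1}^{1/3}\rceil$, and let $J$ be the last index with $s_J\ge s_*$. Define
\[ t_m=t_*-s_m,\qquad \rho_m=\lceil\theta s_m\rceil,\qquad R_m=\lceil\sqrt{s_m}\rceil. \]
By (\ref{e:theta}), for some constant $c>0$,
\begin{equation}
\varepsilon_m:=k^{R_m-\rho_m}\phi^{s_m}\le e^{-cs_m}. \label{e:eps}
\end{equation}
All asymptotic inequalities between these scales hold once $s_*$ is large. The implicit constants do not depend on $s_*$.

\subsubsection{The process}
Generation 0 consists of one \emph{particle} of time $t_0$ at the head of each seed. The ends of all marked arcs count as the nodes of stage 0.

In stage $m=1,\dots,J$, each particle of generation $m-1$ is the root of a tree. A node of time $t<t_m$ has children of times $t+1,\dots,t+k$. It sends them along the $k$ out-arcs of its vertex in $G_0$, using an independent uniform bijection. A child sent through a gap is deleted with its descendants. The nodes of these trees, roots included, are the nodes of stage $m$. Those of time at least $t_m$ and depth at least $\rho_{m-1}$ form generation $m$. The \emph{line} of such a particle is the path from its root, and has at most $s_{m-1}$ arcs.

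Every node has an \emph{origin}, the mark from which it descends, and inherits the color of that seed. The nodes of one origin form a tree of depth at most $s_0$. By the girth bound they occupy distinct vertices, and distances between them are the same in this tree and in $G^*$. Write $\cF_m$ for the outcome up to stage $m$.

A particle of time $t$ has \emph{weight} $\phi^{t_*-t}$. In generation $m$ there are at most $k$ possible times, and weights are at most $\phi^{s_m}$. For a stage-$m$ root of time $t$, let $q(t,t',h)$ be $\phi^{t-t'}$ times the number of leaves of time $t'$ and depth $h$ in its abstract tree, for $h\ge\rho_{m-1}$. Suppose that a set of roots has weight $f_t(v)$ at vertex $v$ and time $t$. Then their offspring of time $t'$ have expected weight
\begin{equation}
\textstyle\sum_{t,h}q(t,t',h)\,P^hf_t. \label{e:mean}
\end{equation}
Moreover,
\begin{equation}
1-1/s_m\le\textstyle\sum_{t',h}q(t,t',h)\le1. \label{e:mass}
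\end{equation}
To see this, descend from the root by choosing the $j$-th child with probability $\phi^{-j}$. Stopping before depth $\rho_{m-1}$ requires the first $\rho_{m-1}$ increments to sum to at least $s_{m-1}-s_m-k$. Since $\theta\mu<1$, Chebyshev's inequality bounds this probability by $O(1/s_{m-1})$.

In the independent model, there are constants $0<a_0\le1\le A_0$ such that, at every vertex, generation 0 has expected weight at most $A_0/2$ in total and at least $2a_0$ in each color. Put $A=A_0+1$.

\subsubsection{Survival}
For a particle $x$ of generation $m\ge1$, let $\chi(x)$ count the nodes of stages $m-1$ and $m$ that have a different origin and lie within distance $R_m$ of its line. The \emph{obstacles} for $x$ are:
\begin{itemize}
\item the ends of gaps;
\item if $m\ge2$, the ends of marked arcs;
\item the lines of surviving particles of generations $1,\dots,m-2$ with a different origin.
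\end{itemize}
All particles of generation 0 survive. The particle $x$ \emph{survives} if its root survives, $\chi(x)=0$, and its line is at distance greater than $R_m$ from all obstacles. Particles that do not survive still reproduce. By construction:
\begin{itemize}
\item[S] A surviving line of generation at most $m$ is at distance greater than $R_m$ from gaps, from marks other than its origin, and from surviving lines of generation at most $m$ with other origins.
\end{itemize}

Let $\kappa_j(v)$ be the sum, over particles $x$ of generation $j$ at $v$, of $\chi(x)$ times the weight of $x$. For $m<j$, put
\[ \delta_{j,m}(v)=\min\{A,\ \E[\kappa_j(v)\mid\cF_m]\}. \]
This measures future collisions. By concavity,
\begin{equation}
\E[\delta_{j,m}(v)\mid\cF_{m-1}]\le\delta_{j,m-1}(v). \label{e:super}
\end{equation}

\subsubsection{The induction}
Put $\eta_m=\sum_{l=1}^m1/s_l\le2/s_*$, and take $s_*$ so large that $(5k+1)\eta_J\le a_0/2$. In generation $m$, let $f_t$ be the weight function of all particles of time $t$. Let $f^*_{i,t}$ be that of the survivors of color $i$ and time $t$. Call $v$ \emph{$m$-full} if $|\In_{\rho_m}(v)|=k^{\rho_m}$.

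\begin{lemma}
\label{l:stages}
Whp the marks are such that the bijections can be chosen to give the following for every $m\le J$.
\begin{itemize}
\item[I1] $P^{\rho_m}f_t\le A_t$ everywhere, for numbers $A_t\ge0$ with $\sum_tA_t\le A_0+k\eta_m$.
\item[I2] $P^{\rho_m}f^*_{i,t}\ge a_{i,t}$ at all $m$-full vertices, for numbers $a_{i,t}\ge0$ with $a_0-(5k+1)\eta_m\le\sum_ta_{i,t}\le a_0$ for each $i$.
\item[I3] $P^{\rho_j}\delta_{j,m}\le(m+4-j)/s_j$ everywhere, for $j\in\{m+1,m+2\}$ with $j\le J$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We begin with two observations.

\emph{Future collisions are rare.} If I1 holds after stage $m-1$, then
\begin{equation}
\E[\kappa_{m+2}(v)\mid\cF_{m-1}]\le1/s_{m+2}\quad\text{for all }v. \label{e:ahead}
\end{equation}
Indeed, by (\ref{e:mean}), (\ref{e:mass}) and $P1\le1$, each later generation has expected weight at most $A$ at each vertex. A node of time $t$ has at most $\phi^{t'-t}$ descendants of time $t'$, and each follows a random walk. So the expected number of nodes of stages $m+1$ and $m+2$ at any vertex is $O(\phi^{-s_{m+2}})$. Different origins evolve independently given $\cF_{m-1}$. Summing over the neighborhood of a line bounds the left side of (\ref{e:ahead}) by
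\[ O\bigl(s_{m+1}(2k)^{R_{m+2}}\phi^{-s_{m+2}}\bigr)\le1/s_{m+2}. \]
The same calculation gives $\E\kappa_j(v)\le1/s_j$ for $j=1,2$ in the independent model.

\emph{Branches are independent.} Fix $v$ and $j$. The ball of radius $12s_0$ about $v$ is a tree. For $y\in\In_{\rho_j-R_j}(v)$, remove the first arc of the path from $y$ to $v$. The \emph{branch} of $y$ is the part of the ball of radius $10s_0$ on the side of $y$. Different branches are disjoint, and each contains at most $k^{R_j}$ vertices of $\In_{\rho_j}(v)$.

If $u\in\In_{R_j}(y)$, then every possible line ending at $u$ lies in the branch of $y$, together with its $R_j$-neighborhood. The removed arc points \emph{out of} the branch. Hence all ancestors of nodes in this neighborhood lie in the branch too. The collisions of lines ending in different branches thus depend on disjoint sets of variables. Here a mark on a removed arc is assigned to the branch of its tail.

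Also, an out-tree of depth at most $s_0$ meets at most one branch. Otherwise it would contain the path between two branches, which includes two in-arcs of one vertex.

\emph{Stage 0.} The quantities in I1 and I2 are sums of independent terms, one per arc. Those in I3 are sums of independent terms, one per branch. By (\ref{e:bern}) and (\ref{e:eps}), the probability that one of them differs from its mean by more than $1/s_j$, for the relevant $j\in\{0,1,2\}$, is at most $\exp(-e^{c's_j})$ for a constant $c'>0$. This is smaller than every power of $1/n$, as $s_2\ge s_0^{1/9}$. A union bound gives I1--I3.

Similarly, there is a constant $K_1$ such that no ball of radius $4s_1$ meets more than $K_1$ marks. The failure probability is at most $n(n^{o(1)}\phi^{-s_0})^{K_1+1}=O(n^{-k-2})$. These conclusions transfer to the actual marks.

\emph{Stage $m\ge1$.} Condition on $\cF_{m-1}$ satisfying I1--I3. For each $v$, consider the following $O(1)$ quantities:
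\begin{enumerate}
\item $P^{\rho_m}f_{t'}(v)$, for generation $m$;
\item $X_{i,t'}(v)$, defined in the same way but counting only particles of color $i$ that have a surviving root and $\chi=0$;
\item $P^{\rho_j}\delta_{j,m}(v)$, for $j\in\{m+1,m+2\}$ with $j\le J$.
\end{enumerate}
Set $j=m$ in the first two cases. Each quantity has mean at most $A$ and is a sum of independent terms in $[0,A\varepsilon_j]$. In the first case there is one term per root, since the girth bound allows a root at most one offspring in $\In_{\rho_m}(v)$. In the other cases there is one term per branch. For the second case, note that a vertex holds at most one particle of generation $m$ with $\chi=0$.

A deviation from the mean by more than $1/s_j$ is a bad event. By (\ref{e:bern}), its probability is at most $\exp(-e^{c's_j})$. It depends only on the trees of roots within distance $4s_{m-1}$ of $v$. It therefore shares variables with $O((2k)^{8s_{m-1}})$ events. Since $s_{m-1}\le s_j^{27}$, the local lemma applies. Choose an outcome with no bad event.

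Now I1 follows from (\ref{e:mean}) and (\ref{e:mass}), with new constants $\sum_{t,h}q(t,t',h)A_t+1/s_m$. Condition I3 follows from (\ref{e:super}) and the previous I3 for $j=m+1$, and from (\ref{e:ahead}) for $j=m+2$.

For I2, let $v$ be $m$-full and put $a'=\sum_{t,h}q(t,t',h)a_{i,t}$. By (\ref{e:mean}) and the previous I2, the time-$t'$ offspring of survivors of color $i$ have expected weight at least $a'$ at $u\in\In_{\rho_m}(v)$, unless the head of a gap has a directed path of at most $s_{m-1}$ arcs to $u$. This exception affects at most one branch. The expected weight at $u$ with $\chi>0$ is at most $\delta_{m,m-1}(u)$. By the previous I3 and our choice of outcome,
\[ X_{i,t'}(v)\ge a'-A\varepsilon_m-3/s_m-1/s_m. \]

It remains to remove the particles stopped by obstacles. Only obstacles within distance $4s_{m-1}$ of $v$ matter. There are at most two ends of gaps and $2K_1$ ends of marks among them. By S and $R_{m-2}>8s_{m-1}$, the old surviving lines among them all have one origin, and so belong to one out-tree. The obstacles therefore affect at most $2K_1+3$ branches, at a cost of at most $(2K_1+3)\varepsilon_m$. We may take $\max\{0,a'-5/s_m\}$ as the new $a_{i,t'}$. Summing over $t'$ and using (\ref{e:mass}) proves I2.
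\end{IEEEproof}

\subsection{Proof of Proposition \ref{p:backbone}}

Let $F$ consist of the surviving lines of generations $1,\dots,J-1$, the outlet arcs of their seeds, and the paths in $\cT'$ to the corresponding ports. Generation $J$ is left out, and will supply the paths required by B4. Surviving lines avoid marked arcs, so they lie in $G$. By S, $F$ is an out-tree, and by I2 it contains every color. The node times give B1.

\emph{B2.} Suppose that a path $Q$ of at most 10 arcs outside $F$ joins two vertices of $F$. First let one end $x$ lie outside $W$, and follow $Q$ from $x$. By S, it cannot reach a gap or a mark of another origin. It cannot enter $W$ through its own seed either. At the head of the seed this would use an arc of $F$, and the only short path in $G^*$ from $x$ to the tail uses the marked arc itself. So $Q$ stays in $G^*$ and, by S, ends on a line of the same origin. By the girth bound it is then a path of $F$, a contradiction.

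Now let both ends lie in $\cT'$, and start $Q$ at an end $x$ of maximum time. Since $F\cap\cT'$ is connected, $Q$ is not contained in $\cT'$. If $Q$ were shielded, $x$ would lie on the tail of the port whose outlet $Q$ uses, and that outlet arc would belong to $F$. So $Q$ is unshielded and $x$ is spoiled. But $x$ is a good port or an ancestor of one, again a contradiction.

\emph{B3.} Short cycles of $G$ are far apart whp. By E1, each cycle of length at most $g$ is far from $W$. It is therefore a cycle of $G_0$ and contains a gap. By S, the ends of this gap are at distance greater than 10 from $F$.

\emph{B4.} Since B3 holds for arbitrarily large fixed $g$, we may use Lemma \ref{l:branch}. Let $v\notin F$ and put $d=\rho_J+12$. We first find a vertex $v_1$ at distance greater than $d$ from $\cT'$, with a directed path of at most $2K_0+d$ arcs to $v$ in $\Gamma$.

If $v$ itself does not qualify, then by E1 its ball of any fixed radius is a tree. Take $K_0$ distinct backward paths of length $2K_0$ from $v$ in $\Gamma$, and prolong each by $d$ arcs. Suppose that each new end is within distance $d$ of a vertex of $\cT'$. The path between any two of these $K_0$ vertices contains two in-arcs of one vertex, so it is not contained in $\cT'$. This contradicts E2. Thus one of the ends can serve as $v_1$.

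Within distance $\rho_J+2$ of $v_1$, the digraphs $G$ and $G_0$ agree. Since $R_{J-1}>2\rho_J+4$, property S leaves two cases. This ball contains either at most one gap and no vertex of $F$, or no gap and lines of $F$ from at most one origin. In either case $v_1$ has a $J$-full in-neighbor $v_2$ in $G^*$ such that all backward paths of length $\rho_J$ from $v_2$ avoid $F$. Indeed, the gap, or the out-tree of that origin, spoils at most one of the $k$ in-arcs of $v_1$.

By I2, $\In_{\rho_J}(v_2)$ contains a survivor of generation $J$ and color $i$. Its line starts in $F_i$ and has no other vertex in $F$. Continue this line to $v_2$, $v_1$ and $v$. The resulting directed walk contains the required path. Its length is bounded by a constant $r$, because $s_J\le s_*^3$ and $s_{J-1}\le s_*^9$. \hfill$\blacksquare$

\section{Attaining the bound: reaching every peer}
\label{s:finish}

From now on, $G$ is any simple $k$-regular digraph with an $(r,g)$-backbone $F$. Constants may depend on $k$ and $r$.

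Given arc-disjoint out-trees $T_1,\dots,T_k$ rooted at $\sigma$, let $H$ consist of the arcs that are in none of them and do not enter $\sigma$. Let $d(v)$ be the number of trees missing $v$. This is also the in-degree of $v$ in $H$. Write $d^+(v)$ for the out-degree of $v$ in $H$.

\subsection{Trees with common leaves}

A leaf of one tree gives up an in-arc but no out-arc. Paths of the other colors therefore tend to multiply there. We remove this effect by making every leaf belong to all the trees.

\begin{proposition}
\label{p:leaves}
There is a constant $\ell$ such that, if $g$ is a large enough constant, the trees $T_i$ can be chosen as follows.
\begin{itemize}
\item[C0] Each path from $\sigma$ in $T_i$ consists of a path of $F$ within $F_i\cup\{\sigma\}$, followed by at most $r+2$ arcs.
\item[C1] $d^+(v)\le d(v)$ whenever $d(v)>0$.
\item[C2] Each $v\notin T_i$ is reached from $T_i$ by a directed path of at most $\ell$ arcs in $H$.
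\item[C3] Each $v\notin T_i$ starts a directed path of at most $\ell$ arcs in $H$ that ends in $T_i$ or at a vertex with $d^+<d$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Put
\begin{gather*}
b=r+2,\qquad K=\lceil20\log_2(2k)\rceil,\\
h=2K+b,\qquad R=2(h+b+1).
\end{gather*}
Let $p>0$ be a small constant, let $L=2\lceil2\log_2(1/p)\rceil$, and assume $g\ge10(L+R)$. Implicit constants do not depend on $p$. Distances are measured in $G^\circ$, except distances from cut arcs, which are measured in $G$.

\emph{Junctions.} A \emph{junction} at $y\ne\sigma$ consists of one directed path in $G^\circ$ from $F_i$ to $y$, for each $i$ with $y\notin F_i$. These paths must have at most $b$ arcs, no arc or inner vertex in $F$, and distinct last arcs. By the girth bound they meet only at $y$. A vertex has $O(1)$ junctions.

Let $y\ne\sigma$ be at distance greater than $b$ from the cut arcs. If $y\in F$, it has a junction: apply B4 to its $k-1$ in-neighbors outside $F$. If $y$ is at distance greater than two from $F$, it also has one. In this case, given a path $z'\to z\to y$ and a color $j$, we can require that
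\begin{itemize}
\item[$(*)$] the path of color $j$ ends with $z\to y$ and does not use $z'\to z$.
\end{itemize}
For this, apply B4 to another in-neighbor of $z$.

Independently, make each vertex that has a junction a \emph{candidate} with probability $p$, and give it a uniformly random junction. A \emph{target} is a candidate with no other candidate within distance $R$.

\emph{Routes.} Fix $y\in\Gamma$, a color $j$, and a direction, forward or backward. A \emph{route} is a directed path of $\Gamma$ with $L$ or $L+5$ arcs, followed from $y$ in that direction. It \emph{succeeds} if its far end $x$ is a target, no other candidate is within distance $b$ of the route, and, in the forward case, the junction at $x$ satisfies $(*)$ for the last two arcs of the route. We claim that
\begin{equation}
\Pr(\text{no route from $y$ succeeds})\le\sqrt p. \label{e:route}
\end{equation}

Lemma \ref{l:branch} gives at least $p^{-2}$ routes of length $L$. Prolong by five arcs those ending within distance two of $F$. By B2, all ends are now at distance greater than two from $F$. Discard the $O(1)$ ends within distance $b$ of a cut arc. Thin the rest to $\Omega(p^{-2})$ ends that are pairwise more than $R$ apart. None of these ends is within distance $b$ of the route to another.

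Each end is independently a candidate with a suitable junction with probability $\Omega(p)$. So some end is, except with probability $e^{-\Omega(1/p)}$. Condition on the choices at the ends and take the first suitable one. The probability of another candidate within distance $R$ of it, or within distance $b$ of its route, is $O(Lp)$. This proves (\ref{e:route}) for small $p$.

\emph{Choice of targets.} For each $w\in\Gamma$ and each direction, fix $K$ distinct paths of $2K$ arcs from $w$ in $\Gamma$. Prolong each by $b$ arcs, obtaining ends $y_1,\dots,y_K$. The routes from different $y_a$ are more than $2b$ apart, and their far ends are more than $2R$ from one another's routes. Thus the $K$ events in (\ref{e:route}) are independent. The bad event at $w$ is that, for some color and direction, all $K$ occur. It has probability at most $2kp^{K/2}$.

There is also a bad event at each $u\in F$ whose forward paths of length $L$ all lie in $F$: that none of their ends is a target. Among these $k^L\ge p^{-2}$ ends, $\Omega(p^{-2})$ have junctions and are pairwise more than $2R$ apart. Each of those is independently a target with probability at least $p/2$. So this event has probability $e^{-\Omega(1/p)}$.

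Every bad event depends on a ball of radius $L+O(1)$. It shares variables with $O((2k)^{2L})=O(p^{-8\log_2(2k)})$ events. By the choice of $K$, the local lemma applies for small $p$. Fix an outcome avoiding all bad events.

\emph{The trees.} For each target $y$, put into $T_i$ the path of $F$ from $\sigma$ to $y$ if $y\in F_i$. Otherwise put in the color-$i$ path of its junction, preceded by the path of $F$ to the start of that path. Junctions of distinct targets are disjoint. So the $T_i$ are arc-disjoint out-trees satisfying C0, and all their leaves are targets. A vertex with $d(v)>0$ is neither a target nor $\sigma$. It has an out-arc in each of the $k-d(v)$ trees containing it, which gives C1.

\emph{Proof of C3.} Fix a color $j$, and walk forward in $H$ from $v\notin T_j$. We may assume that each vertex we meet lies outside $T_j$ and has $d^+\ge d\ge1$, as otherwise we are done. We first reach an out-free vertex.

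If the current vertex is outside $F$ and not out-free, take any out-arc in $H$. By Lemma \ref{l:branch}, it leads to an out-free vertex or into $F$.

If the current vertex is in $F_i$, again take any out-arc in $H$. An arc outside $F$ leads to an out-free vertex, by B2 and Lemma \ref{l:branch}. An arc of $F$ leads to a vertex $u\in F_i\setminus T_i$. No descendant of $u$ in $F$ is then a target or the start of a chosen junction path, so all out-arcs of $u$ and of its descendants lie in $H$. Since the bad event at $u$ does not occur, we can take an arc outside $F$ within $L$ steps. It leads to an out-free vertex.

Now let $v'$ be the out-free vertex reached. At most one chosen junction comes within distance $h+1$ of $v'$. It is connected and has out-degree at most one at $v'$. So there is an arc $v'\to w$ such that no forward path of at most $h+1$ arcs in $\Gamma$ starting with this arc uses a junction arc. Go to $w$, then to one of its vertices $y_a$ that has a successful forward route for color $j$. Follow that route up to its penultimate vertex. All these arcs lie in $H$, and by $(*)$ that vertex lies in $T_j$.

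\emph{Proof of C2.} Walk backward, again assuming that no vertex we meet lies in $T_j$. Each such vertex has an in-arc in $H$. If it lies in $F$, it is not a target, so its in-arcs outside $F$ lie in $H$ and come from in-free vertices. If it lies outside $F$ and is not in-free, an in-arc in $H$ takes us to an in-free vertex or into $F$. We thus reach an in-free vertex $v'$ in at most two steps.

A junction contains two in-arcs of $v'$ only if $v'$ is its target, and targets lie in $T_j$. So, as above, we can avoid all junction arcs on the way to a successful backward route. That route takes us to a target.

In both arguments the number of steps is at most $\ell=2L+h+10$.
\end{IEEEproof}

\subsection{Coloring the remaining arcs}

\begin{proposition}
\label{p:complete}
There is a constant $M=M(k,\ell)$ such that, if C1--C3 hold and $g\ge M$, the $T_i$ extend to arc-disjoint spanning out-trees. In the $i$-th of these, every vertex is reached from $T_i$ in at most $M$ arcs.
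\end{proposition}

\begin{IEEEproof}
At each vertex $v$, choose independently a uniform bijection from its in-arcs in $H$ to its $d(v)$ missing colors. We must avoid long paths and cycles of color $i$ outside $T_i$.

Fix $i$. On the vertices outside $T_i$, define matrices $B(u,v)=1/d(v)$ and $B'(u,v)=1/d(u)$ for arcs $u\to v$ of $H$, with all other entries zero. The product of $B$ along a directed path is the probability that the path gets color $i$.

The columns of $B$ sum to at most one, and by C1 so do the rows of $B'$. Thus $B$ defines a killed backward walk and $B'$ a killed forward walk. By C2 and C3, each is killed within $\ell+1$ steps with probability at least $k^{-\ell-1}$, from any start. Also $B^a(u,v)=d(u)B'^a(u,v)/d(v)$. With $\gamma=1-k^{-\ell-1}$, we obtain
\begin{align*}
\textstyle\sum_uB^a(u,v)&\le\gamma^{\lfloor a/(\ell+1)\rfloor},\\
\textstyle\sum_wB^a(v,w)&\le k\gamma^{\lfloor a/(\ell+1)\rfloor}.
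\end{align*}
Choose $M$ so that $k^4(M+1)^2\gamma^{\lfloor M/(2\ell+2)\rfloor}\le1/4$.

Consider a directed cycle of $H$ of length at most $M$ that avoids some $T_i$. By C2, one of its vertices $v$ has $d(v)\ge2$. As $G$ has no loops, the cycle has another vertex $u$. Fix the bijections at $u$ and $v$ so that their in-arcs on the cycle have different colors. Do this for all such cycles. By B3, a path of $M$ arcs meets at most one of them. So the probability that the path has color $i$ grows by a factor of at most $k^2$.

The bad events are that a directed path of $M$ arcs in $H$, avoiding $T_i$, gets color $i$. Split such a path at a given vertex $v$. One part has at least $M/2$ arcs. Summing over the color and the position of $v$, the bad events whose paths contain $v$ have total probability at most
\[ k^4(M+1)\gamma^{\lfloor M/(2\ell+2)\rfloor}. \]
Each path has $M+1$ vertices, so the local lemma applies.

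In the resulting coloring, every vertex outside $T_i$ has exactly one in-arc of color $i$. Following these arcs backward gives neither a short cycle nor a path of $M$ arcs outside $T_i$. It therefore reaches $T_i$ within $M$ steps.
\end{IEEEproof}

\subsection{The schedule: proof of Theorem \ref{th:main}}

Take $r$ from Proposition \ref{p:backbone}. Choose the constant $g$ large enough for Propositions \ref{p:leaves} and \ref{p:complete}. Whp we obtain $k$ arc-disjoint spanning out-trees. Send chunk $c$ along the $i$-th tree when $c\equiv i\pmod k$.

Identify a slot with the time at which it ends. Each vertex assigns distinct residues modulo $k$ to its out-arcs. An arc $u\to v$ that lies in both $F$ and $T_i$ gets residue $i+\tau(v)$. These residues are distinct at $\sigma$, whose children have distinct colors and time 1. At any other vertex they are distinct by B1, since all its out-arcs in $F$ have the same color. The other out-arcs take the remaining residues.

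After receiving a chunk, a vertex forwards it on each out-arc of the chunk's color, in the first later slot with that arc's residue. By induction along each tree, chunks of one color reach a vertex exactly once every $k$ slots. So no queue forms, and no vertex sends twice in a slot.

Along the arcs of $F$ in $T_i$, chunk $c$ reaches $v$ at time $c+\tau(v)$. By C0 and Proposition \ref{p:complete}, at most $r+2+M$ further arcs are needed to reach any peer. Each costs at most $k$ slots. Hence
\[ D\le\log_\phi n+k(r+2+M). \]

For the algorithm, number the half-arcs of $G$ at random. Then $\cT'$, $W$ and $G^*$ are found by direct exploration. Every subsequent choice is made by the Moser--Tardos algorithm, with polynomially many bad events. The events in this section involve boundedly many variables. Those of Lemma \ref{l:stages} can also be tested in polynomial time. Indeed, $\E[\kappa_j(v)\mid\cF_m]$ is an explicit sum over pairs of potential descendants and their possible paths. These have at most $s_0=O(\log n)$ steps, so there are polynomially many terms. \hfill$\blacksquare$

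\section{Performance Evaluation}
\label{s:perf}

Theorem \ref{th:main} and (\ref{e:lower}) show that the optimal delay of a random overlay is $\log_2n/\log_2\phi_k+O(1)$ whp. For comparison, suppose that each arc permanently receives a fraction $1/k$ of its sender's bandwidth. A hop then takes $k$ slots, so the delay on any overlay is at least $k\log_kn-O(1)$. The coefficients of $\log_2n$ are as follows.
\begin{center}
\begin{tabular}{|l|cccc|}\hline
$k$ & 2 & 3 & 4 & 6\\ \hline
Serial, random overlay & 1.44 & 1.14 & 1.06 & 1.01\\ \hline
Equal shares, lower bound & 2.00 & 1.89 & 2.00 & 2.32\\ \hline
\end{tabular}
\end{center}

The first observation is that the advantage of serial transmission found in \cite{bianchi} does not depend on a designed overlay. With six random out-neighbors, the leading term is already within about one percent of that for unrestricted connectivity.

The second observation concerns bandwidth. Both bounds hold uniformly in $U$. On a random overlay, reducing the streaming rate below the upload bandwidth therefore saves only $O(1)$ slots.

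These comparisons are asymptotic. The constant $C$ given by our proof is very large, and we make no claim about networks of practical size.

\section{Related work}
\label{s:related}

Fibonacci-type bounds for broadcasting one message in networks of bounded degree go back to Liestman and Peters \cite{lp} and Bermond, Hell, Liestman and Peters \cite{bhlp}. The streaming bound that we use is from \cite{bianchi}. Its attainment in \cite{bianchi,streamline}, like Liu's snow-ball algorithm \cite{liu}, relies on choosing the overlay. So does the structure of Venkatakrishnan and Viswanath \cite{vv}, which uses redundant links to tolerate churn.

For unstructured systems, Bonald et al.\ \cite{bonald} prove that an epidemic scheme has optimal rate and delay up to an additive constant. Their analysis is for the complete graph. Fountoulakis and Panagiotou \cite{fp} determine the spreading time of one message under random pushing in random regular graphs. There is no competition between chunks in that problem.

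Kim and Srikant study streaming on unions of random Hamiltonian cycles \cite{ks1} and of random permutations \cite{ks2}. These models are closely related to ours, though not identical. In \cite{ks1}, all peers receive a fraction $1-1/K$ of the full rate, with a logarithmic delay bound whose coefficient grows with $K$. In \cite{ks2}, the rate is full and the delay is $O(\log n)$, but the guarantee excludes a vanishing fraction of the peers. Our outline follows theirs in \cite{ks2}: grow disjoint trees near the source, then let each peer assign its in-arcs to colors at random. What we add is the evenly spread Fibonacci backbone, the common leaves, and the control of every path in the final coloring. Applying the local lemma once per stage is a standard device of the semi-random method \cite{mr}.

Finally, Edmonds' theorem \cite{edmonds} gives $k$ arc-disjoint spanning out-trees under a cut condition, but says nothing about their depth. Chuzhoy, Parter and Tan \cite{cpt} study packings of low-diameter trees in general graphs. Emdin, Guerraoui and Paramonov \cite{egp} show that routing achieves the optimal broadcast completion time within a factor $O(\log n)$ in undirected networks with edge capacities. Theorem \ref{th:main} implies that whp all arcs of a random $k$-regular digraph, except those entering the root, split into $k$ spanning out-trees of depth $O(\log n)$. We are not aware of an earlier proof even of this consequence.

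\section{Conclusions}
\label{s:concl}

For fixed $k\ge2$, the Fibonacci law gives the optimal delay of almost every static homogeneous $k$-regular overlay, up to an additive constant. This holds for all peers at once and without spare bandwidth. Once the schedule has been computed, a peer needs only a color and a slot for each of its $k$ out-arcs. Two questions remain open: whether a simple distributed rule can find such a schedule, and whether it can be maintained cheaply under churn.

\end{document}
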